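\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\I}{\mathbf I}
\newcommand{\bL}{\mathbb L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Gaussian search directions lose the rate $1/n$:\\ exact $\bL^p$ exponents for convex Lipschitz losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the central limit theorem for stochastic gradient descent with random search directions, Gaussian and spherical directions differ only by a factor $1+2/d$ in the covariance. We show that on convex Lipschitz losses they differ in the rate of convergence. With step $c/n$ and Gaussian directions, the moment of order $2p$ of the error is $n^{-\min(p,\,2pc\rho,\,\theta)+o(1)}$, where $\rho$ is the smallest eigenvalue of the Hessian at the minimizer. We determine the exponent $\theta$ by a variational formula, which does not involve $c$. For logistic regression, $\theta<1$ on every non-separable data set, and $\theta<1/\sqrt d$ if the features are whitened. The mean squared error is therefore never of order $1/n$, whereas spherical directions attain this order as soon as $2c\rho>1$. For a general search direction $V$ and $2c\rho>1$, we prove that the rate $n^{-p}$ holds for all $p$ if and only if $\|V\|^2$ has exponential moments of all orders. When this condition fails, no deterministic step sequence restores all these rates.
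\end{abstract}

\section{Introduction}
We study the minimization of a finite average,
\begin{equation}\tag{$\mathcal P$}\label{problem}
\min_{x\in\R^d} f(x),\qquad f(x)=\frac1N\sum_{k=1}^N f_k(x),
\end{equation}
by the stochastic gradient algorithm with random search directions of \citet{gbaguidi},
\begin{equation}\tag{SCORS}\label{scors}
X_{n+1}=X_n-\gamma_nV_{n+1}V_{n+1}^\top\nabla f_{U_{n+1}}(X_n),\qquad n\geqslant1.
\end{equation}
Here $U_{n+1}$ is a uniform index and $V_{n+1}$ is an isotropic random vector. That paper proves almost sure convergence to the minimizer $x^*$ and a central limit theorem under weak hypotheses. Its Theorems 4 and 5 also give
\begin{equation}\label{target}
\E\|X_n-x^*\|^{2p}\leqslant K_p\,n^{-p\alpha}
\end{equation}
for $\gamma_n=c/n^\alpha$ with $1/2<\alpha\leqslant1$. These two theorems put conditions on $c$ and on the moments of $V_n$, and they assume the global inequality
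\begin{equation}\label{rsi}
\langle x-x^*,\nabla f(x)\rangle\geqslant\mu\|x-x^*\|^2,\qquad x\in\R^d.
\end{equation}

No function with a bounded gradient satisfies \eqref{rsi}. This excludes logistic regression, which is the model on which \eqref{target} is illustrated in that paper, with $\alpha=1$. One may hope that \eqref{rsi} can be replaced by positive curvature at $x^*$ when $c$ is large, since this is enough for the central limit theorem. We determine exactly how far \eqref{target} extends in this way for $\alpha=1$. The answer depends on the search distribution, and the Gaussian distribution is the critical case.

The reason is as follows. In $n$ steps, a bounded drift moves the iterate by $O(\log n)$. A single Gaussian direction with $\|V\|^2$ of order $\log n$ moves it by a comparable amount, and such a direction has only polynomially small probability. Both distances are proportional to $c$, so increasing $c$ does not help.

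Firstly, for Gaussian directions, we prove that $\P(\|X_n-x^*\|>\delta)=n^{-\theta+o(1)}$ and we identify $\theta$ (Section \ref{sec:dev}). Secondly, we find the exact exponent of every moment for every $c>0$ (Section \ref{sec:mom}). Thirdly, we characterize the search distributions for which \eqref{target} extends, and we show that the others cannot be repaired by a choice of steps (Section \ref{sec:gen}). As an example, we exhibit a logistic regression problem in dimension $d$ on which, with the same steps and the same starting point,
\[
\E\|X_n-x^*\|^2\sim\frac{4d^3}{n}\quad\text{(spherical)},\qquad
\E\|X_n-x^*\|^2=n^{-\frac1{2d}+o(1)}\quad\text{(Gaussian)},
\]
although $\sqrt n(X_n-x^*)$ is asymptotically normal in both cases.

\subsubsection*{Organization of the paper.}
Section \ref{sec:rel} discusses earlier work. Section \ref{sec:pre} states the assumptions and defines $\theta$. The main results are in Section \ref{sec:main}, and Section \ref{sec:log} applies them to logistic regression. The appendices contain the technical proofs.

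\section{Related work}\label{sec:rel}
\citet{leluc} analyzed stochastic gradient descent with coordinate sampling. \citet{chen} computed the asymptotic covariance of Kiefer--Wolfowitz methods for several search distributions. They observed that Gaussian directions are always worse than spherical ones, by a constant factor, and \citet{gbaguidi} reaches the same conclusion for SCORS. The loss that we find cannot be seen in the asymptotic covariance.

For objectives that are only locally strongly convex, the closest result is Theorem 4.3 of \citet{godichon}. It gives \eqref{target} for stochastic gradient algorithms whose noise has all its moments, when $1/2<\alpha<1$. Section 4 of the arXiv version of that paper suggests that $\alpha=1$ could be allowed for a large enough $c$. For the $\bL^p$ bounds, our results show that this is not so. Indeed, when $d=1$, SCORS is the ordinary stochastic gradient algorithm for the loss $V^2f_U(x)$. The slow rate caused by a small $c$ is a different and well-known effect \citep{chung,nemirovski}.

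Deviation probabilities of the scalar Robbins--Monro process were studied by \citet{woodroofe} and \citet{komlos}. The observation that a bounded drift is slow to correct an early error is classical in that setting, and we do not claim it. More recently, \citet{borkar} gave a convergent linear recursion with Markovian noise whose second moment diverges. \citet{agrawal} study the tails of stochastic approximation with multiplicative and heavy-tailed noise, and \citet{liluo} obtain polynomial exit probabilities whose sharpness is shown with Pareto noise. In our Gaussian case the inputs are independent, and the noise is sub-exponential uniformly in the state. We are not aware of an earlier exact exponent for this multivariate problem, or of a characterization of the admissible search distributions.

Our proofs borrow several standard tools. The hyperbolic cosine supermartingale is that of \citet{pinelis}. Rescaling the mean flow far from equilibrium is the fluid-limit idea behind the method of \citet{borkarmeyn}, although their limiting vector field vanishes here and we must also rescale time. Extinction times of one-homogeneous gradient flows are studied by \citet{bungert}. The recursion in Appendix \ref{app:mom} goes back to \citet{chung}, and a regularized power of the norm like the one used there appears in \citet{lilei}.

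\section{Preliminaries}\label{sec:pre}
Except in Theorem \ref{th:steps} and Lemma \ref{lem:one}, the step is
\begin{equation}\label{step}
\gamma_n=\frac{c}{n+b},\qquad c>0,\quad b\geqslant0.
\end{equation}
The case of main interest is $b=0$. The following three assumptions hold throughout the paper.

\begin{assumption}\label{as:dir}
The initial state $X_1$ and the sequences $(U_n)$ and $(V_n)$ are independent. The $U_n$ are i.i.d.\ and uniform on $\{1,\dots,N\}$. The $V_n$ are i.i.d.\ copies of a vector $V$ with $\E[VV^\top]=\I_d$ and $\E\|V\|^4<\infty$.
\end{assumption}

\noindent\textbf{Choices of the direction distribution.} We classify the distributions by
\[
\lambda_V=\sup\big\{\lambda\geqslant0:\ \E e^{\lambda\|V\|^2}<\infty\big\}\in[0,\infty].
\]
Uniform coordinates $\mathbf{(U)}$, non-uniform coordinates with fixed probabilities $\mathbf{(NU)}$ and the uniform distribution on the sphere of radius $\sqrt d$, denoted by $\mathbf{(S)}$, are bounded, so $\lambda_V=\infty$. The Gaussian choice $\mathbf{(G)}$, namely $V\sim\mathcal N(0,\I_d)$, has $\lambda_V=1/2$. A vector with independent Laplace coordinates has all its moments, but $\lambda_V=0$.

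\begin{assumption}\label{as:f}
Each $f_k$ is convex and of class $C^3$, and $G=\max_k\sup_x\|\nabla f_k(x)\|$ is finite. The function $f$ has a minimizer $x^*$, and $H=\nabla^2f(x^*)$ has smallest eigenvalue $\rho>0$. The matrix $Q=\frac1N\sum_k\nabla f_k(x^*)\nabla f_k(x^*)^\top$ is not zero.
\end{assumption}

\begin{assumption}\label{as:init}
We have $\E e^{\lambda\|X_1\|}<\infty$ for all $\lambda>0$. Moreover, for all $u\neq0$,
\[
\sigma(u)=\sup\big\{\langle\nabla f_k(x),u\rangle:\ 1\leqslant k\leqslant N,\ x\in\supp X_1\big\}>0.
\]
\end{assumption}

The function $\sigma$ is positively homogeneous and $G$-Lipschitz, so $\sigma_*=\min_{\|u\|=1}\sigma(u)>0$. The condition on $\sigma$ is automatic if $X_1$ has full support. For logistic regression it holds for every $X_1$.

These assumptions imply Assumptions 1 to 4 of \citet{gbaguidi}. If $b=0$ and $2c\rho>1$, Theorems 1 and 2 of that paper, applied to the functions $cf_k$, give
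\begin{equation}\label{clt}
\sqrt n(X_n-x^*)\overset{\mathcal L}{\longrightarrow}Z\sim\mathcal N(0,\Sigma),\qquad
\Sigma=c^2\int_0^\infty e^{-(cH-\I_d/2)u}\,\Gamma\,e^{-(cH-\I_d/2)u}\,du,
\end{equation}
where $\Gamma=\E[VV^\top QVV^\top]$. We use \eqref{clt} only to identify limits of normalized moments.

\medskip
\noindent\textbf{The objective at infinity.} Define the recession functions
\[
h_k(z)=\lim_{R\to\infty}\frac{f_k(Rz)}R=\sup_{x\in\R^d}\langle\nabla f_k(x),z\rangle,\qquad h=\frac1N\sum_{k=1}^Nh_k.
\]
They are convex, positively homogeneous and $G$-Lipschitz. Put
\[
s=\min_{\|u\|=1}h(u),\qquad \ell=\max_{\|u\|=1}h(u)=\sup_{x\in\R^d}\|\nabla f(x)\|.
\]
For a finite convex function $\varphi$ on $\R^d$, the inclusion $\dot z\in-\partial\varphi(z)$ has a unique absolutely continuous solution from each starting point, and the distance between two solutions is nonincreasing \citep{brezis}. Let $\Phi_t$ be this flow for $f$, and let $\Psi_t$ be this flow for $h$. The \emph{extinction time} is
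\[
T(z)=\inf\{t\geqslant0:\ \Psi_t(z)=0\}.
\]
By Lemma \ref{lem:geo} below, $s>0$, the function $T$ is positively homogeneous, and
\begin{equation}\label{Tbounds}
\|z\|/\ell\leqslant T(z)\leqslant\|z\|/s,\qquad |T(z)-T(z')|\leqslant\|z-z'\|/s.
\end{equation}

\noindent\textbf{The exponent $\theta$.} Let $\gamma>0$ and $\Delta\neq0$. The equation $-\gamma vv^\top g=\Delta$ has a solution $v$ if and only if $\langle g,\Delta\rangle<0$. In that case
\begin{equation}\label{solve}
v=\pm\frac{\Delta}{\sqrt{\gamma\langle g,-\Delta\rangle}},\qquad \frac{\|v\|^2}2=\frac{\|\Delta\|^2}{2\gamma\langle g,-\Delta\rangle}.
\end{equation}
Accordingly, we define the cost of a first jump $\Delta$, and of a later jump $\Delta$ from a point $z$, by
\[
\cI_1(\Delta)=\frac{\|\Delta\|^2}{2\sigma(-\Delta)},\qquad
\cI(z,\Delta)=\inf\Big\{\frac{\|\Delta\|^2}{2\langle g,-\Delta\rangle}:\ g\in\bigcup_{k=1}^N\partial h_k(z),\ \langle g,\Delta\rangle<0\Big\},
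\]
with $\inf\emptyset=\infty$ and $\cI_1(0)=\cI(z,0)=0$. For $m\geqslant2$, let
\begin{equation}\label{theta}
\theta_m=\inf\Big\{(1+b)\,\cI_1(z_2)+\sum_{j=2}^{m-1}(j+b)\,\cI(z_j,z_{j+1}-z_j):\ z_2,\dots,z_m\in\R^d,\ T(z_m)\geqslant1\Big\}.
\end{equation}
These numbers are finite and nonincreasing in $m$, and we set $\theta=\lim_m\theta_m$. Thus $\theta$ is the least cost of reaching a point from which the flow of $h$ needs one unit of time to return. It does not depend on $c$.

\section{Main results}\label{sec:main}
We begin with Gaussian directions and then turn to general search distributions.

\subsection{Deviation probabilities}\label{sec:dev}
\begin{theorem}\label{th:dev}
Let $V\sim\mathcal N(0,\I_d)$. For every $c>0$ and every $\delta>0$,
\begin{equation}\label{dev}
\P\big(\|X_n-x^*\|>\delta\big)=n^{-\theta+o(1)},\qquad
\P\Big(\sup_{j\geqslant n}\|X_j-x^*\|>\delta\Big)=n^{-\theta+o(1)}.
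\end{equation}
Moreover,
\begin{equation}\label{thetabounds}
\frac{(1+b)s}{2G}\leqslant\theta\leqslant\frac{(2+b)\ell}{2G}.
\end{equation}
\end{theorem}

\begin{proof}
We use two lemmas from Appendix \ref{app:dev}. Fix $\epsilon\in(0,1)$ and $A>\theta_2$, and write $P_m(R)=\P(T(X_m-x^*)\geqslant R)$. By Lemma \ref{lem:red}, for every large fixed $m$ and all large $n$, both probabilities in \eqref{dev} lie between
\[
\tfrac12P_m\big((1+\epsilon)c\log n\big)\qquad\text{and}\qquad P_m\big((1-\epsilon)c\log n\big)+n^{-A}.
\]
By Lemma \ref{lem:ldp}, $P_m(R)=\exp(-\theta_mR/c+o(R))$. The two bounds are therefore $n^{-(1+\epsilon)\theta_m+o(1)}$ and $n^{-(1-\epsilon)\theta_m+o(1)}$. Letting $m\to\infty$ and then $\epsilon\to0$ proves \eqref{dev}.

Both $\cI_1(\Delta)$ and $\cI(z,\Delta)$ are at least $\|\Delta\|/(2G)$, and $T(z_m)\geqslant1$ forces $\|z_m\|\geqslant s$. This gives the lower bound in \eqref{thetabounds}. For the upper bound, note that the compact set $\partial h_k(0)$ contains every gradient of $f_k$. Hence there are $k$ and $g\in\partial h_k(0)$ with $\|g\|=G$. The path $z_2=0$, $z_3=-\ell g/G$ satisfies $T(z_3)\geqslant1$ and costs at most $(2+b)\ell/(2G)$.
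\end{proof}

\subsection{Exact $\bL^p$ rates of convergence}\label{sec:mom}
\begin{theorem}\label{th:mom}
Let $V\sim\mathcal N(0,\I_d)$. For every $c>0$ and every real $p>0$,
\[
\lim_{n\to\infty}\frac{\log\E\|X_n-x^*\|^{2p}}{\log n}=-\min(p,\ 2pc\rho,\ \theta).
\]
If $2c\rho>1$ and $p<\theta$, then $\E\|X_n-x^*\|^{2p}=O(n^{-p})$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:mom}.
\end{proof}

The first two exponents are the familiar ones, due to the noise and to the curvature at $x^*$. The third depends on neither $p$ nor $c$, and it is at most $\ell/G\leqslant1$ when $b=0$. A shift of the step does help, but only up to a given order. Indeed, if $2c\rho>1$, then \eqref{thetabounds} shows that the rate $n^{-p}$ holds when $1+b>2pG/s$ and fails when $2+b<2pG/\ell$.

\subsection{General search distributions and general steps}\label{sec:gen}
\begin{theorem}\label{th:gen}
For every search distribution, every $c>0$ and every $\delta>0$,
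\begin{equation}\label{gen}
\frac{(1+b)s}{G}\,\lambda_V\leqslant\liminf_{n\to\infty}\frac{-\log\P(\|X_n-x^*\|>\delta)}{\log n}\leqslant\frac{(1+b)\ell}{\sigma_*}\,\lambda_V.
\end{equation}
In addition, the following equivalences hold.
\begin{enumerate}
\item[(i)] There exist $p,r>0$ with $\E\|X_n-x^*\|^{2p}=O(n^{-r})$ if and only if $\lambda_V>0$.
\item[(ii)] If $2c\rho>1$, then $\E\|X_n-x^*\|^{2p}=O(n^{-p})$ for all $p>0$ if and only if $\lambda_V=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:gen}.
\end{proof}

Thus \eqref{target} with $\alpha=1$ extends to our class for $\mathbf{(U)}$, $\mathbf{(NU)}$ and $\mathbf{(S)}$. For Laplace directions, which satisfy all the moment conditions of \citet{gbaguidi}, no moment has a polynomial rate.

\begin{corollary}\label{cor:clt}
Let $b=0$ and $2c\rho>1$, and let $Z$ be as in \eqref{clt}. If $\lambda_V=\infty$, then $n^p\,\E\|X_n-x^*\|^{2p}\to\E\|Z\|^{2p}$ for all $p>0$. For Gaussian directions, this convergence holds if $p<\theta$, while $n^p\,\E\|X_n-x^*\|^{2p}\to\infty$ if $p>\theta$.
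\end{corollary}
\begin{proof}
Theorems \ref{th:mom} and \ref{th:gen}, used with an order slightly larger than $p$, give uniform integrability in \eqref{clt}. The divergence follows from Theorem \ref{th:mom}.
\end{proof}

The obstruction is not specific to the steps \eqref{step}.

\begin{theorem}\label{th:steps}
Suppose that $\lambda_V<\infty$, and let $(\gamma_n)$ be any deterministic sequence of positive numbers. If $\E\|X_n-x^*\|^2=O(1/n)$, then there is $A<\infty$ such that $\P(\|X_n-x^*\|>1)\geqslant n^{-A}$ for infinitely many $n$. Consequently, no such sequence gives $\E\|X_n-x^*\|^{2p}=O(n^{-p})$ for all integers $p\geqslant1$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:gen}.
\end{proof}

These results concern the iterate $X_n$ itself, without averaging or projection. We do not identify the factors $n^{o(1)}$, and Corollary \ref{cor:clt} leaves the case $p=\theta$ open.

\section{Logistic regression}\label{sec:log}
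Given features $w_k\in\R^d$ and labels $y_k\in\{0,1\}$, put $\tilde w_k=(1-2y_k)w_k$. The logistic loss and its recession function are
\[
f_k(x)=\log\big(1+e^{\langle\tilde w_k,x\rangle}\big),\qquad h_k(z)=\langle\tilde w_k,z\rangle_+.
\]
The data are \emph{non-separable} if, for every $u\neq0$, some $k$ satisfies $\langle\tilde w_k,u\rangle>0$. Let $\Lambda=\frac1N\sum_kw_kw_k^\top$.

\begin{corollary}\label{cor:log}
Consider any non-separable data set, any bounded or Gaussian initial state, Gaussian directions, and $\gamma_n=c/n$ with any $c>0$. Then
\[
\E\|X_n-x^*\|^2\geqslant n^{-\theta+o(1)},\qquad\text{where}\qquad\theta<\sqrt{\frac{\lambda_{\max}(\Lambda)}{\tr\Lambda}}\leqslant1.
\]
In particular, $\theta<1/\sqrt d$ if $\Lambda=\I_d$. Moreover, for every $\delta>0$, the expected number of indices $n$ with $\|X_n-x^*\|>\delta$ is infinite.
\end{corollary}
\begin{proof}
By non-separability, $f$ is coercive and the $w_k$ span $\R^d$, so $x^*$ exists and $H$ is positive definite. Each $\nabla f_k(x)$ is a positive multiple of $\tilde w_k$. Hence Assumptions \ref{as:f} and \ref{as:init} hold, with $G=\max_k\|w_k\|\geqslant\sqrt{\tr\Lambda}$. For a unit vector $u$, at least one of the numbers $\langle\tilde w_k,u\rangle$ is negative, so
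\[
h(u)<\frac1N\sum_{k=1}^N|\langle w_k,u\rangle|\leqslant\sqrt{\lambda_{\max}(\Lambda)}.
\]
Thus $\ell<\sqrt{\lambda_{\max}(\Lambda)}$, and \eqref{thetabounds} gives the bound on $\theta$. The other claims follow from \eqref{dev} and $\theta<1$.
\end{proof}

\noindent\textbf{An explicit example.} Take $N=2d$, and let each basis vector $e_i$ appear once with each label. Then $x^*=0$ and $H=Q=\I_d/(4d)$. Start from $X_1=0$, with $b=0$. We have
\[
G=1,\qquad h(z)=\frac{\|z\|_1}{2d},\qquad T(z)=2d\,\|z\|_\infty,\qquad\sigma(u)=\frac{\|u\|_\infty}2.
\]
Therefore $\cI_1(\Delta)\geqslant\|\Delta\|_\infty$, and $j\,\cI(z,\Delta)\geqslant\|\Delta\|_\infty$ for $j\geqslant2$. Every admissible path in \eqref{theta} thus costs at least $1/(2d)$. The single jump $z_2=e_1/(2d)$ has exactly this cost, so $\theta=1/(2d)$.

Now take $c=4d$, so that $cH=\I_d$. In \eqref{clt}, $\Sigma=4d^2\I_d$ for $\mathbf{(S)}$ and $\Sigma=4d(d+2)\I_d$ for $\mathbf{(G)}$. Corollary \ref{cor:clt} and Theorem \ref{th:mom} give the two rates stated in the introduction.

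\medskip
\noindent\textbf{Random data.} The experiments of \citet{gbaguidi} use i.i.d.\ features $w_k\sim\mathcal N(0,\I_d)$, with labels drawn from the logistic model with a unit parameter $x^\circ$. For this design, \eqref{thetabounds} determines $\theta$ up to universal constants.

To see this, fix a unit vector $u$. The event $\{|\langle w_k,u\rangle|\geqslant1/2,\ |\langle w_k,x^\circ\rangle|\leqslant1\}$ has probability at least $1/4$. On this event, each label has conditional probability at least $1/4$. Hence $1/32\leqslant\E h(u)\leqslant1$, where the expectation is over the data. Symmetrization and the contraction inequality \citep{ledoux} give $\E\sup_{\|u\|=1}|h(u)-\E h(u)|\leqslant4\sqrt{d/N}$. So, with probability $1-O(\sqrt{d/N})$, we have $1/64\leqslant s\leqslant\ell\leqslant2$. The data are then non-separable, and
\[
\frac{1+b}{128\max_k\|w_k\|}\leqslant\theta\leqslant\frac{2+b}{\max_k\|w_k\|}.
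\]
For the values $d=50$ and $N=50000$ of those experiments, $\Lambda$ is close to $\I_d$, and the bound on $\theta$ in Corollary \ref{cor:log} is about $0.15$.

\appendix
\section{Lemmas for the proof of Theorem \ref{th:dev}}\label{app:dev}
In all the appendices we normalize so that $x^*=0$ and $f_k(0)=0$. This changes neither $h_k$ nor $\sigma$. The letter $C$ denotes a deterministic constant whose value may change. Let $\F_n$ be generated by $X_1$ and $(U_j,V_j)_{2\leqslant j\leqslant n}$, and put
\[
Y_{n+1}=V_{n+1}V_{n+1}^\top\nabla f_{U_{n+1}}(X_n),\qquad\varepsilon_{n+1}=Y_{n+1}-\nabla f(X_n),\qquad\nu=G^2\,\E\|V\|^4.
\]
Then $\|Y_{n+1}\|\leqslant G\|V_{n+1}\|^2$, $\E[\varepsilon_{n+1}|\F_n]=0$ and $\E[\|\varepsilon_{n+1}\|^2|\F_n]\leqslant\nu$. By Taylor's formula and the boundedness of $\nabla f$, there is $L$ such that
\begin{equation}\label{taylor}
\|\nabla f(x)\|\leqslant L\|x\|,\qquad\|\nabla f(x)-Hx\|\leqslant L\|x\|^2,\qquad x\in\R^d.
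\end{equation}
Write $t_{m,n}=\sum_{j=m}^{n-1}\gamma_j$. For the steps \eqref{step}, $t_{m,n}=c\log(n/m)+O(1)$ uniformly in $1\leqslant m\leqslant n$, and $\sum_{j\geqslant m}\gamma_j^2\leqslant2c^2/m$. The flow $\Phi$ has speed at most $\ell$, and $\|\Phi_t(x)\|$ is nonincreasing in $t$. Let
\[
\tau_\delta(x)=\inf\{t\geqslant0:\ \|\Phi_t(x)\|\leqslant\delta\}.
\]

\subsection{The flow far from the minimizer}
\begin{lemma}\label{lem:geo}
\begin{enumerate}
\item[(a)] We have $s>0$, the function $T$ is positively homogeneous, and \eqref{Tbounds} holds.
\item[(b)] If $R_i\to\infty$, $x_i/R_i\to z$ and $\nabla f_k(x_i)\to g$, then $g\in\partial h_k(z)$.
\item[(c)] For all $\delta,\eta>0$ there is $C$ such that $|\tau_\delta(x)-T(x)|\leqslant\eta T(x)+C$ for all $x\in\R^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $0$ is the only minimizer, $s_\delta=\min_{\|x\|=\delta}f(x)/\delta$ is positive. By convexity,
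\begin{equation}\label{sdelta}
\langle x,\nabla f(x)\rangle\geqslant f(x)\geqslant s_\delta\|x\|\qquad\text{for }\|x\|\geqslant\delta.
\end{equation}
Hence $s\geqslant s_\delta>0$. For $r>0$ we have $\partial h(rz)=\partial h(z)$, so $\Psi_{rt}(rz)=r\Psi_t(z)$ and $T(rz)=rT(z)$. Every $g\in\partial h(z)$ satisfies $\langle g,z\rangle=h(z)$. Thus $\|\Psi_t(z)\|$ decreases at a rate between $s$ and $\ell$ until it vanishes, which gives the first part of \eqref{Tbounds}. The second part follows because $\|\Psi_{T(z')}(z)\|\leqslant\|z-z'\|$.

(b) The $G$-Lipschitz functions $f_k(R\,\cdot)/R$ increase to $h_k$, hence converge locally uniformly. It suffices to pass to the limit, for each $y$, in
\[
f_k(R_iy)/R_i\geqslant f_k(x_i)/R_i+\langle\nabla f_k(x_i),y-x_i/R_i\rangle.
\]

(c) Let $x=Rz$ with $\|z\|=1$, and put $f^R=f(R\,\cdot)/R$. On the unit ball, $0\leqslant h-f^R\leqslant\omega_R$, where $\omega_R\to0$ as $R\to\infty$. The curve $y(t)=\Phi_{Rt}(x)/R$ is the gradient flow of $f^R$ from $z$. Both $y(t)$ and $z(t)=\Psi_t(z)$ stay in the unit ball. By convexity, for almost every $t$,
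\[
\frac12\frac d{dt}\|y(t)-z(t)\|^2\leqslant f^R(z(t))-f^R(y(t))+h(y(t))-h(z(t))\leqslant\omega_R.
\]
So $\|y(t)-z(t)\|\leqslant e_R:=\sqrt{2\omega_R/s}$ for $t\leqslant T(z)$.

Taking $t=T(z)$ and using \eqref{sdelta}, we get $\tau_\delta(x)\leqslant T(x)+Re_R/s_\delta$. Conversely, if $t=\tau_\delta(x)/R$ is at most $T(z)$, then
\[
T(z)-t=T(z(t))\leqslant\|z(t)\|/s\leqslant(\delta/R+e_R)/s.
\]
Therefore $\tau_\delta(x)-T(x)=o(\|x\|)$ as $\|x\|\to\infty$. This proves (c), since $\|x\|\leqslant\ell T(x)$ and both $\tau_\delta$ and $T$ are bounded on bounded sets.
\end{proof}

\subsection{Reduction to finitely many steps}
The next bound holds over an infinite horizon and is uniform in the position $X_m$.

\begin{lemma}\label{lem:track}
Suppose that $\lambda_V>0$, and let $D_m=\sup_{n\geqslant m}\|X_n-\Phi_{t_{m,n}}(X_m)\|$. There are $m_0$ and $C$ such that, for all $m\geqslant m_0$ and $r>0$,
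\[
\P(D_m>r\,|\,\F_m)\leqslant Ce^{-r\sqrt m}.
\]
In particular, $\sup_n\|X_n\|$ has finite moments of all orders.
\end{lemma}
\begin{proof}
Put $y_n=\Phi_{t_{m,n}}(X_m)$ and $Z_n=X_n-y_n$. Then $Z_m=0$ and
\[
Z_{n+1}-Z_n=-\gamma_nY_{n+1}+\int_0^{\gamma_n}\nabla f(\Phi_t(y_n))\,dt.
\]
This increment has norm at most $\gamma_n\xi_{n+1}$, where $\xi_{n+1}=G(1+\|V_{n+1}\|^2)$. By monotonicity of $\nabla f$,
\[
\big\langle Z_n,\nabla f(X_n)-\nabla f(\Phi_t(y_n))\big\rangle\geqslant\big\langle\Phi_t(y_n)-y_n,\nabla f(X_n)-\nabla f(\Phi_t(y_n))\big\rangle\geqslant-2G^2t.
\]
Hence $\E[\langle Z_n,Z_{n+1}-Z_n\rangle|\F_n]\leqslant G^2\gamma_n^2$.

Let $\psi(z)=\cosh(\lambda\|z\|)$ with $\lambda>0$. Its gradient is $z$ multiplied by a scalar in $[0,\lambda^2\psi(z)]$. Its Hessian has norm at most $\lambda^2\psi(z)$, and $\psi(z+u)\leqslant e^{\lambda\|u\|}\psi(z)$. Taylor's formula gives
\[
\E[\psi(Z_{n+1})|\F_n]\leqslant\psi(Z_n)\Big(1+\lambda^2\gamma_n^2\Big(G^2+\tfrac12\E\big[\xi_2^2e^{\lambda\gamma_n\xi_2}\big]\Big)\Big).
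\]
Choose $\lambda_0>0$ with $\E[\xi_2^2e^{\lambda_0\xi_2}]<\infty$. Take $m_0\geqslant(c/\lambda_0)^2$ and $\lambda=\sqrt m$, so that $\lambda\gamma_n\leqslant\lambda_0$ for $n\geqslant m\geqslant m_0$. Then
\[
\psi(Z_n)\prod_{j=m}^{n-1}(1+Cm\gamma_j^2)^{-1},\qquad n\geqslant m,
\]
is a nonnegative supermartingale started at $1$. Since $m\sum_{j\geqslant m}\gamma_j^2\leqslant2c^2$, the maximal inequality yields $\P(D_m>r|\F_m)\leqslant e^{2Cc^2}/\cosh(r\sqrt m)$. The last claim follows from
\[
\sup_n\|X_n\|\leqslant\|X_1\|+G\gamma_1\sum_{j=2}^{m_0}\|V_j\|^2+D_{m_0}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:red}
Suppose that $\lambda_V>0$, and let $\delta,A>0$ and $\epsilon\in(0,1)$. For every large enough $m$, the following inequalities hold for all large enough $n$:
\begin{align*}
\P(\|X_n\|>\delta)&\geqslant\tfrac12\,\P\big(T(X_m)\geqslant(1+\epsilon)c\log n\big),\\
\P\Big(\sup_{j\geqslant n}\|X_j\|>\delta\Big)&\leqslant\P\big(T(X_m)\geqslant(1-\epsilon)c\log n\big)+n^{-A}.
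\end{align*}
\end{lemma}
\begin{proof}
Put $B=(1+c\ell)/(cs)$, and choose $\eta\in(0,1)$ so small that
\begin{equation}\label{eta}
(1+\eta)(1-\epsilon+B\eta)<1-\eta<(1-\eta)(1+\epsilon-B\eta).
\end{equation}
Fix $m\geqslant m_0$ with $\eta\sqrt m>A$. Let $n'=\lceil n^\eta\rceil$ and $E_n=\{D_m\leqslant\eta\log n,\ D_{n'}\leqslant\delta/2\}$. By Lemma \ref{lem:track}, $\P(E_n^c|\F_m)\leqslant n^{-A}\leqslant1/2$ for large $n$. On $E_n$ we have $\|X_{n'}-X_m\|\leqslant\eta\log n+\ell\,t_{m,n'}$, so \eqref{Tbounds} gives
\[
|T(X_{n'})-T(X_m)|\leqslant B\eta\,c\log n+C.
\]
Also, $t_{n',n}=(1-\eta)c\log n+O(1)$. By Lemma \ref{lem:geo}(c) and \eqref{eta}, two implications hold on $E_n$ for all $n$ beyond a deterministic threshold.

If $T(X_m)\geqslant(1+\epsilon)c\log n$, then $\tau_{2\delta}(X_{n'})>t_{n',n}$, and hence $\|X_n\|>2\delta-D_{n'}>\delta$. If $T(X_m)<(1-\epsilon)c\log n$, then $\tau_{\delta/2}(X_{n'})\leqslant t_{n',n}$, and hence $\|X_j\|\leqslant\delta/2+D_{n'}\leqslant\delta$ for all $j\geqslant n$. Both inequalities follow by conditioning on $\F_m$.
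\end{proof}

\subsection{Large deviations of the first steps}
\begin{lemma}\label{lem:ldp}
Let $V\sim\mathcal N(0,\I_d)$. For every $m\geqslant2$,
\[
\lim_{R\to\infty}\frac1R\log\P(T(X_m)\geqslant R)=-\frac{\theta_m}c.
\]
\end{lemma}
\begin{proof}
Write
\[
\mathcal C(z_2,\dots,z_m)=\frac{\cI_1(z_2)}{\gamma_1}+\sum_{j=2}^{m-1}\frac{\cI(z_j,z_{j+1}-z_j)}{\gamma_j}.
\]
Then $\theta_m/c$ is the infimum of $\mathcal C$ under the constraint $T(z_m)\geqslant1$.

\medskip
\noindent\emph{Upper bound.} Fix $0<\beta<\theta_m/c$. Consider deterministic trajectories
\[
x_{j+1}=x_j-\gamma_jv_jv_j^\top\nabla f_{k_j}(x_j),\qquad1\leqslant j<m,\qquad x_1\in\supp X_1.
\]
We claim that there is an integer $i\geqslant1$ such that, for all $R\geqslant i$, no such trajectory satisfies
\begin{equation}\label{impossible}
\|x_1\|\leqslant R/i,\qquad\sum_{j<m}\|v_j\|^2\leqslant2\beta R,\qquad T(x_m)\geqslant R.
\end{equation}
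Otherwise, choose a trajectory satisfying \eqref{impossible} for each $i$, with some $R_i\geqslant i$. Along a subsequence, the indices $k_j$ are constant, $v_j/\sqrt{R_i}\to\bar v_j$ and $\nabla f_{k_j}(x_j)\to g_j$. Then $x_j/R_i\to z_j$, where
\[
z_1=0,\qquad z_{j+1}-z_j=-\gamma_j\bar v_j\bar v_j^\top g_j,\qquad T(z_m)\geqslant1.
\]
We have $\langle g_1,u\rangle\leqslant\sigma(u)$ for all $u$, and $g_j\in\partial h_{k_j}(z_j)$ by Lemma \ref{lem:geo}(b). By \eqref{solve}, $\mathcal C(z_2,\dots,z_m)\leqslant\frac12\sum_j\|\bar v_j\|^2\leqslant\beta$, a contradiction. This proves the claim. Consequently,
\[
\P(T(X_m)\geqslant R)\leqslant\P(\|X_1\|>R/i)+\P\big(\chi^2_{d(m-1)}>2\beta R\big)=e^{-\beta R+o(R)}.
\]

\noindent\emph{Lower bound.} The sets $\partial h_k(z)$ are discontinuous in $z$, so we shall have to perturb the path that we follow. For $j\geqslant2$, define
\[
J_j(z)=\sup_{\epsilon>0}\ \limsup_{R\to\infty}\ -\frac1R\log\P\big(\|X_j/R-z\|<\epsilon\big),\qquad
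\bar J_j(z)=\inf_{r>0}\ \sup_{\|z'-z\|<r}J_j(z').
\]

\emph{Step 1: one jump.} Fix $\Delta\neq0$ and $a,\gamma,\epsilon>0$. Uniformly over the vectors $g$ with $\|g\|\leqslant G$ and $\langle g,-\Delta\rangle\geqslant a$, we have
\begin{equation}\label{onejump}
\P\big(\|\gamma VV^\top g+R\Delta\|<\epsilon R\big)\geqslant\exp\Big(-\frac{R\|\Delta\|^2}{2\gamma a}-o(R)\Big).
\end{equation}
Indeed, take $v$ from \eqref{solve}, so that $\|v\|^2\leqslant\|\Delta\|^2/(\gamma a)$. The event $\|V-\sqrt Rv\|\leqslant1$ has probability at least $C^{-1}\exp(-(\sqrt R\|v\|+1)^2/2)$. On this event, $\|\gamma VV^\top g+R\Delta\|\leqslant\gamma G(2\sqrt R\|v\|+1)$.

\emph{Step 2: the first iteration.} Let $z\neq0$ and $0<a<\sigma(-z)$. For some $M$, the event $\{\|X_1\|\leqslant M,\ \langle\nabla f_{U_2}(X_1),-z\rangle>a\}$ has positive probability. Applying \eqref{onejump} and letting $a\uparrow\sigma(-z)$, we get $J_2(z)\leqslant\cI_1(z)/\gamma_1$. This also holds at $z=0$. Since $\cI_1$ is continuous by Assumption \ref{as:init}, it follows that $\bar J_2\leqslant\cI_1/\gamma_1$.

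\emph{Step 3: later iterations.} Considering the event $\|V_{j+1}\|\leqslant1$ shows that $J_{j+1}\leqslant J_j$. Next, suppose that for some $k$ we have $\langle g,-\Delta\rangle\geqslant a>0$ for \emph{all} $g\in\partial h_k(y)$. We claim that
\begin{equation}\label{robust}
J_{j+1}(y+\Delta)\leqslant J_j(y)+\frac{\|\Delta\|^2}{2\gamma_ja}.
\end{equation}
Let $0<a'<a$. By Lemma \ref{lem:geo}(b) and the boundedness of the gradients, $\langle\nabla f_k(x),-\Delta\rangle\geqslant a'$ whenever $R$ is large enough and $x/R$ is close enough to $y$. Restricting to $U_{j+1}=k$ and using \eqref{onejump}, we obtain for all small $\epsilon$
\[
\P\big(\|X_{j+1}/R-y-\Delta\|<2\epsilon\big)\geqslant\frac1N\,\P\big(\|X_j/R-y\|<\epsilon\big)\exp\Big(-\frac{R\|\Delta\|^2}{2\gamma_ja'}-o(R)\Big).
\]
Letting $a'\uparrow a$ proves \eqref{robust}.

\emph{Step 4: passing to the best subgradient.} We show that, for all $z$ and $\Delta$,
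\begin{equation}\label{induct}
\bar J_{j+1}(z+\Delta)\leqslant\bar J_j(z)+\cI(z,\Delta)/\gamma_j.
\end{equation}
For $\Delta=0$ this follows from $J_{j+1}\leqslant J_j$, and there is nothing to prove if $\cI(z,\Delta)=\infty$. Otherwise, take $k$ and $g\in\partial h_k(z)$ with $a=\langle g,-\Delta\rangle>0$. We start the jump slightly behind $z$, at $y=z-\eta\Delta$ with $\eta>0$. By monotonicity of $\partial h_k$, every $g'\in\partial h_k(y)$ satisfies $\langle g',-\Delta\rangle\geqslant a$. For small $u\in\R^d$, we may therefore apply \eqref{robust} to the jump $(1+\eta)\Delta+u$ from $y$:
\[
J_{j+1}(z+\Delta+u)\leqslant J_j(z-\eta\Delta)+\frac{\|(1+\eta)\Delta+u\|^2}{2\gamma_j\big((1+\eta)a-G\|u\|\big)}.
\]
Take the supremum over $\|u\|<r$, let $r\to0$ and then $\eta\to0$, and optimize over $k$ and $g$. This proves \eqref{induct}.

\emph{Step 5: conclusion.} Steps 2 and 4 give $J_m(z_m)\leqslant\mathcal C(z_2,\dots,z_m)$ for every path. Suppose that $T(z_m)\geqslant1$, and multiply the path by $r>1$. Its cost is multiplied by $r$, and $T>1$ on a neighborhood of $rz_m$. Hence
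\[
\limsup_{R\to\infty}-\frac1R\log\P(T(X_m)\geqslant R)\leqslant J_m(rz_m)\leqslant r\,\mathcal C(z_2,\dots,z_m).
\]
Let $r\downarrow1$ and take the infimum over the paths.
\end{proof}

\section{Proof of Theorem \ref{th:mom}}\label{app:mom}
We first turn deviation bounds into moment bounds.

\begin{lemma}\label{lem:mom}
Suppose that $\lambda_V>0$, and that for some $\vartheta>0$ we have $\P(\|X_n\|>\delta)=O(n^{-\vartheta})$ for every $\delta>0$. If $0<r\leqslant p$ and $r<\min(2pc\rho,\vartheta)$, then $\E\|X_n\|^{2p}=O(n^{-r})$.
\end{lemma}
\begin{proof}
Choose $\rho'<\rho$ with $2pc\rho'>r$. Then choose $\delta>0$ such that $\langle x,\nabla f(x)\rangle\geqslant\rho'\|x\|^2$ for $\|x\|\leqslant\delta$. Put $W_n=\|X_n\|^2+\gamma_n$.

The Hessian of $x\mapsto(\|x\|^2+\gamma_n)^p$ has norm at most $C(\|x\|^2+\gamma_n)^{p-1}$. On the segment $[X_n,X_{n+1}]$, this is at most $C\gamma_n^{p-1}$ if $p\leqslant1$, and at most $C(W_n^{p-1}+\gamma_n^{p-1}\|Y_{n+1}\|^{2p-2})$ if $p>1$. Since $\gamma_{n+1}\leqslant\gamma_n$ and $V$ has all its moments, Taylor's formula gives
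\[
\E[W_{n+1}^p|\F_n]\leqslant W_n^p-2p\gamma_nW_n^{p-1}\langle X_n,\nabla f(X_n)\rangle+C\gamma_n^2W_n^{p-1}+C\gamma_n^{p+1}.
\]
We use the two bounds
\[
\langle X_n,\nabla f(X_n)\rangle\geqslant\rho'\big(W_n-\gamma_n-W_n\mathbf 1_{\{\|X_n\|>\delta\}}\big),\qquad
\gamma_nW_n^{p-1}\leqslant\epsilon W_n^p+C_\epsilon\gamma_n^p.
\]
The second holds for any $\epsilon>0$, as one sees by separating the cases $W_n\geqslant\gamma_n/\epsilon$ and $\gamma_n\leqslant W_n<\gamma_n/\epsilon$. By H\"older's inequality and the last claim of Lemma \ref{lem:track}, $\E[W_n^p\mathbf 1_{\{\|X_n\|>\delta\}}]=O(n^{-r})$.

Taking $\epsilon$ small, we find $r'>r$ such that $u_n=\E W_n^p$ satisfies
\[
u_{n+1}\leqslant(1-r'/n)\,u_n+Cn^{-1-r}
\]
for all large $n$. Since $(n+1)^{-r}\geqslant n^{-r}(1-r/n)$, induction gives $u_n\leqslant Kn^{-r}$ for a large enough $K\geqslant C/(r'-r)$.
\end{proof}

The next lemma shows that the two familiar exponents cannot be improved.

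\begin{lemma}\label{lem:typ}
Let $V\sim\mathcal N(0,\I_d)$. If $\beta>\min(1/2,c\rho)$, then $\liminf_n\P(\|X_n\|\geqslant n^{-\beta})>0$.
\end{lemma}
\begin{proof}
\emph{Case $c\rho\geqslant1/2$.} Choose $\kappa\in(0,1)$ with $(1+\kappa)/2<\beta$. Put $q=\lfloor n^{1-\kappa}\rfloor$ and $m=n-q$. Theorem \ref{th:dev} and Lemma \ref{lem:mom}, used with $p<\theta$ and $r=p(1-\kappa/2)$, give $\|X_m\|=O_\P(n^{-1/2+\kappa/4})$. By Lemma \ref{lem:track}, the same bound holds for $\sup_{j\geqslant m}\|X_j\|$. Hence, by \eqref{taylor},
\[
\sum_{j=m}^{n-1}\gamma_j\|\nabla f(X_j)\|=O_\P(n^{-1/2-3\kappa/4})=o_\P(\sqrt q/n).
\]
The vectors $\zeta_j=V_jV_j^\top\nabla f_{U_j}(0)$ are i.i.d.\ and centered, with positive definite covariance $2Q+\tr(Q)\I_d$. The martingale differences $\varepsilon_j-\zeta_j$ tend to $0$ in $\bL^2$, because $X_j\to0$ in probability and the gradients are bounded and continuous. Also, $n\gamma_j/c\to1$ uniformly for $m\leqslant j<n$. Therefore
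\[
\frac{n}{c\sqrt q}X_n=\frac{n}{c\sqrt q}X_m-S_n+o_\P(1),\qquad S_n=\frac1{\sqrt q}\sum_{j=m+1}^n\zeta_j.
\]
The vector $S_n$ is independent of $X_m$. The distribution function of its first coordinate converges uniformly to that of a nondegenerate normal law. Thus $\limsup_n\sup_y\P(\|S_n-y\|\leqslant\epsilon)\leqslant C\epsilon$ for all $\epsilon>0$. Since $n^{-\beta}=o(\sqrt q/n)$, we conclude that $\P(\|X_n\|<n^{-\beta})\to0$.

\medskip
\noindent\emph{Case $c\rho<1/2$.} We first check that $\supp X_2$ contains a neighborhood of $0$. By \eqref{solve} and continuity, it contains every $y$ such that $\langle\nabla f_k(x),y-x\rangle<0$ for some $k$ and some $x\in\supp X_1$. If $\supp X_1$ contains a point $x\neq0$, this covers all $y$ with $f(y)<f(x)$, by convexity. Otherwise it covers all $y\neq0$, by Assumption \ref{as:init}. Moreover, $\supp X_m\subset\supp X_{m+1}$ because $0\in\supp V$.

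Let $e$ be a unit vector with $He=\rho e$. For all small $r>0$ and all $m\geqslant2$, the event
\[
B=\{\langle e,X_m\rangle>r,\ \|X_m\|<2r\}
\]
therefore has positive probability. We take $m\geqslant r^{-2}$ and work conditionally on $B$. The constants below depend on neither $r$ nor $m$.

Choose $\delta>0$ with $\langle x,\nabla f(x)\rangle\geqslant\frac34\rho\|x\|^2$ for $\|x\|\leqslant\delta$, and let $n_\delta=\inf\{j\geqslant m:\|X_j\|>\delta\}$. We have
\[
\E[\|X_{j+1}\|^2|\F_j]\leqslant\|X_j\|^2-2\gamma_j\langle X_j,\nabla f(X_j)\rangle+\nu\gamma_j^2.
\]
So $\|X_j\|^2+\nu\sum_{i\geqslant j}\gamma_i^2$ is a nonnegative supermartingale, and $\P(n_\delta<\infty|B)\leqslant Cr^2$. Also, $u_j=\E[\|X_j\|^2\mathbf 1_{\{j<n_\delta\}}|B]$ satisfies $u_{j+1}\leqslant(1-\frac32\rho\gamma_j)u_j+\nu\gamma_j^2$. For fixed $\mu$ with $0<c\mu<1$, the product $\prod_{i=m}^{j-1}(1-\mu\gamma_i)$ lies between two positive constant multiples of $(m/j)^{c\mu}$. It follows that
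\[
u_j\leqslant C(m/j)^{3c\rho/2}\Big(r^2+\sum_{i\geqslant m}\gamma_i^2(i/m)^{3c\rho/2}\Big)\leqslant Cr^2(m/j)^{3c\rho/2}.
\]
With $\Pi_j=\prod_{i=m}^{j-1}(1-\rho\gamma_i)$, the recursion gives
\[
\frac{\langle e,X_n\rangle}{\Pi_n}=\langle e,X_m\rangle-\sum_{j=m}^{n-1}\frac{\gamma_j}{\Pi_{j+1}}\langle e,\varepsilon_{j+1}\rangle-\sum_{j=m}^{n-1}\frac{\gamma_j}{\Pi_{j+1}}\langle e,\nabla f(X_j)-HX_j\rangle.
\]
The first sum has second moment at most $C/m$, because $2c\rho<1$. By \eqref{taylor}, the absolute value of the second sum, multiplied by $\mathbf 1_{\{n_\delta=\infty\}}$, has expectation at most
\[
L\sum_{j\geqslant m}\frac{\gamma_ju_j}{\Pi_{j+1}}\leqslant Cr^2\sum_{j\geqslant m}\frac1j(m/j)^{c\rho/2}\leqslant Cr^2.
\]
By Markov's inequality, for all $n\geqslant m$,
\[
\P\big(\langle e,X_n\rangle<r\Pi_n/2\,\big|\,B\big)\leqslant C\Big(r^2+r+\frac1{mr^2}\Big).
\]
This is at most $1/2$ if we fix $r$ small and then $m$ large. Since $\Pi_n$ is of order $n^{-c\rho}$, the lemma follows.
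\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mom}]
By Theorem \ref{th:dev}, Lemma \ref{lem:mom} applies with every $\vartheta\in(0,\theta)$. It gives $\E\|X_n\|^{2p}=O(n^{-r})$ for every $r<\min(p,2pc\rho,\theta)$. It also allows $r=p$ when $2c\rho>1$ and $p<\theta$.

Conversely, $\E\|X_n\|^{2p}\geqslant\P(\|X_n\|>1)=n^{-\theta+o(1)}$. By Lemma \ref{lem:typ}, we also have $\liminf_nn^{2p\beta}\,\E\|X_n\|^{2p}>0$ for every $\beta>\min(1/2,c\rho)$.
\end{proof}

\section{Proofs of Theorems \ref{th:gen} and \ref{th:steps}}\label{app:gen}
\begin{lemma}\label{lem:one}
Let $(\gamma_n)$ be any deterministic positive sequence with $\sum_n\gamma_n^2<\infty$ and $t_{2,n}\leqslant B\log n+O(1)$ for some $B>0$. Then, for every $\delta>0$,
\[
\liminf_{n\to\infty}\frac{-\log\P(\|X_n\|>\delta)}{\log n}\leqslant\frac{B\ell}{\gamma_1\sigma_*}\,\lambda_V.
\]
\end{lemma}
\begin{proof}
Fix $0<a<\sigma_*$. For each unit vector $u$, there are $k$ and $x\in\supp X_1$ with $\langle\nabla f_k(x),u\rangle>a$, and this inequality persists near $(x,u)$. By compactness of the sphere, there are $M,\pi_0>0$ such that
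\[
\P\big(\|X_1\|\leqslant M,\ \langle\nabla f_{U_2}(X_1),u\rangle>a\big)\geqslant\pi_0\qquad\text{whenever }\|u\|=1.
\]
Taking $u=V_2/\|V_2\|$, we see that, given $V_2\neq0$, we have $\|X_2\|\geqslant a\gamma_1\|V_2\|^2-M$ with probability at least $\pi_0$. Next,
\[
\|X_n-X_2\|\leqslant\ell\,t_{2,n}+\Big\|\sum_{j=2}^{n-1}\gamma_j\varepsilon_{j+1}\Big\|.
\]
Given $\F_2$, the last term is at most $(2\nu\sum_j\gamma_j^2)^{1/2}$ with probability at least $1/2$. Hence
\[
\P(\|X_n\|>\delta)\geqslant\frac{\pi_0}2\,\P(\|V\|^2>R_n),\qquad R_n=\frac{B\ell}{a\gamma_1}\log n+C.
\]
Markov's inequality and integration of the tail show that
\[
\liminf_{R\to\infty}-\frac1R\log\P(\|V\|^2>R)=\lambda_V.
\]
The lower limit along $(R_n)$ is the same, because the tail is monotone and $R_{n+1}/R_n\to1$. It remains to let $a\uparrow\sigma_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gen}]
The upper bound in \eqref{gen} is Lemma \ref{lem:one} with $B=c$ and $\gamma_1=c/(1+b)$. For the lower bound, we may assume that $\lambda_V>0$. Let $0<\lambda<\lambda_V$. From
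\[
sT(X_m)\leqslant\|X_m\|\leqslant\|X_1\|+G\gamma_1\sum_{j=2}^m\|V_j\|^2
\]
and Markov's inequality, we get $\P(T(X_m)\geqslant R)\leqslant C_m\exp(-\lambda sR/(G\gamma_1))$. By Lemma \ref{lem:red}, the lower limit in \eqref{gen} is at least $\min\big(A,\ (1-\epsilon)(1+b)s\lambda/G\big)$. Let $A\to\infty$, $\epsilon\to0$ and $\lambda\uparrow\lambda_V$.

In (i) and (ii), sufficiency follows from the lower bound in \eqref{gen} and Lemma \ref{lem:mom}. Necessity follows from the upper bound in \eqref{gen} and the inequality $\E\|X_n\|^{2p}\geqslant\P(\|X_n\|>1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:steps}]
Suppose that $u_n=\E\|X_n\|^2\leqslant K/n$. By Jensen's inequality with respect to $V_{n+1}$,
\[
\E\|Y_{n+1}\|^2\geqslant\E\|\nabla f_{U_{n+1}}(X_n)\|^2.
\]
The right-hand side tends to $\tr Q>0$, since $X_n\to0$ in probability. Expanding $\|X_{n+1}\|^2$ and using \eqref{taylor}, we obtain for all large $n$
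\[
u_{n+1}\geqslant u_n-2L\gamma_nu_n+\tfrac12\tr(Q)\,\gamma_n^2.
\]
Sum over $m\leqslant n<2m$ and apply the Cauchy--Schwarz inequality. For all large $m$,
\[
\frac{\tr Q}2\cdot\frac{t_{m,2m}^2}m\leqslant\frac{\tr Q}2\sum_{n=m}^{2m-1}\gamma_n^2\leqslant\frac{K+2LK\,t_{m,2m}}m.
\]
It follows that $t_{m,2m}=O(1)$, and then that $\sum_{n=m}^{2m-1}\gamma_n^2=O(1/m)$. Summing over dyadic blocks gives $t_{2,n}=O(\log n)$ and $\sum_n\gamma_n^2<\infty$.

Since $\lambda_V<\infty$, Lemma \ref{lem:one} provides a finite $A$ such that $\P(\|X_n\|>1)\geqslant n^{-A}$ for infinitely many $n$. The bound $\E\|X_n\|^{2p}=O(n^{-p})$ therefore fails for every $p>A$.
\end{proof}

\end{document}
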